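\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
{\large\sc Risk curves of a fixed density under arbitrary moduli of continuity: $L_1$ view}\\[.2in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\noindent\textbf{Abstract.} We determine, up to constants, all $L_1$ risk curves that a single density on $\R^d$ can force when its smoothness in each coordinate is given by an arbitrary modulus of continuity of a partial derivative. They solve the usual balance between bias and variation, with a supremum over sample sizes replaced by a sum of squares, and one estimator attains them in all classes. In particular, the minimax rate can be beaten at every density if and only if the smoothness is exactly an integer in at least one coordinate. We also determine the risk curves of log-concave densities in every dimension.\\[.1in]

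\noindent\textbf{AMS-MS Classification.} 62G07, 62G20, 41A46.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on $\R^d$, and let the risk of an estimator $\hat f_n$ be
\begin{equation}
R_n(f)=E\int|\hat f_n-f|.
\end{equation}
Suppose for the moment that $d=1$, that $f$ has a variance and that $f^{(s)}$ is integrable. A kernel estimator of order $s$ with bandwidth $h$ then has bias $O(h^s)$ and variation $O((nh)^{-1/2})$, and balancing the two gives the minimax rate $n^{-s/(2s+1)}$ \citep{Devroye1987}. \citet{MM2016} observed that a kernel which changes with the bandwidth can have bias $o(h^s)$ under the same smoothness assumption. More precisely, the bias is $O(h^s\omega(h))$, where $\omega$ is the $L_1$ modulus of continuity of $f^{(s)}$. With a bandwidth suited to $f$, the minimax rate is therefore beaten at every density. This is possible because the least favorable density changes with $n$. It leaves open how far one can go without further assumptions: which curves $n\mapsto R_n(f)$ can one fixed density force on all estimators?

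Lower bounds at a single density were studied by \citet{Birge1986} and \citet{Devroye1995}, and for regression by \citet{Antos2000}, who approach the minimax rate along a subsequence of sample sizes. \citet{Brown1997} showed that every point of a nonparametric class can be a point of superefficiency, to a degree that depends on the class. \citet{Barron1998} bounded the size of the set on which substantial superefficiency can occur. Minimax rates under anisotropic smoothness are treated in \citet{GL2014}. As far as we know, this literature does not describe the curves themselves.

In this paper we describe them, up to constants, in every dimension and for arbitrary moduli. Suppose that the derivative of order $s_i$ in the $i$th coordinate has $L_1$ modulus at most a constant times $\omega_i$. For errors $\eps_k$ and bandwidths $h_{1k},\dots,h_{dk}$, attached to the sample sizes $2^k$, consider the conditions
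\begin{gather}
2^k\eps_k^2\,h_{1k}\cdots h_{dk}\le1\quad\text{for all }k,\label{V}\\
\sum_k\eps_k^2\,h_{ik}^{-2s_i}\min(1,t/h_{ik})^2\le\omega_i(t)^2\quad\text{for }0<t\le1,\ i=1,\dots,d.\label{B}
\end{gather}
With a supremum in place of the sum, they say that $\eps_k$ exceeds neither the variation nor any of the biases $h_{ik}^{s_i}\omega_i(h_{ik})$, and the largest solution is the minimax rate. We prove that with the sum they describe a fixed density. Every solution is forced at all large sample sizes by a single density (Theorem \ref{lower}). Conversely, there is one estimator, which does not know the class, whose risk at each density is a constant multiple of a solution (Theorem \ref{upper}).

Smoothness classes thus fall into three types (Corollary \ref{tri}). In the first, a single density forces the minimax rate at all large $n$. In the second it can do so only along subsequences. In the third, the minimax rate is beaten at every density, and this happens exactly when some $t^{s_i}\omega_i(t)$ is comparable to an integer power of $t$. For power moduli, the gain at most sample sizes is an explicit power of $\log n$, which is due to the integer coordinates alone (Corollary \ref{power}). On the line, no sequence of kernels achieves these gains (Theorem \ref{kernels}). Finally, we determine the risk curves of log-concave densities on $\R^d$ (Theorem \ref{logc}), whose minimax rate was found up to a logarithmic factor by \citet{Kur2019}.

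The main difficulty is the upper bound. For moduli in $L_2$, a sum of squares like \eqref{B} comes from Parseval's identity, and for moduli in $L_p$, $1<p\le2$, from the sharp Jackson inequality \citep{Dai2008}. In $L_1$ that inequality fails. We recover it in $L_p$ with $p<1$ and return to $L_1$ by a nonlinear rounding. A pruning rule chooses cells whose shape depends on $f$ and which satisfy \eqref{B} in all coordinates at once.

\section{Main results}

Let $\|\cdot\|_p$ denote the $L_p$ norm, $e_i$ the $i$th unit vector, $\partial_i$ the weak derivative in $x_i$ and $|Q|$ the volume of a set $Q$. For $h\in(0,\infty)^d$ put $v(h)=h_1\cdots h_d$. For each $i$ fix an integer $s_i\ge0$ and a nondecreasing concave function $\omega_i:(0,1]\to(0,1]$ with $\omega_i(1)=1$. Then $\omega_i(t)/t$ is nonincreasing and $\omega_i(t)\ge t$. If $s_i\ge1$ nothing more is assumed, and $\omega_i\equiv1$ is allowed. If $s_i=0$ we assume that $\omega_i(t)/t^a$ is nondecreasing for some $a>0$. With $\varphi_i(t)=t^{s_i}\omega_i(t)$ and $r=1+\max_is_i$, there is then $a\in(0,1]$ such that
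\begin{equation}\label{reg}
\lambda^r\le\varphi_i(\lambda t)/\varphi_i(t)\le\lambda^a\quad\text{for }0<\lambda,t\le1.
\end{equation}
Fix $\gamma>d$. The class $\F$ consists of the densities with $\int|x|^\gamma f\le L$ and
\begin{equation}\label{class}
\partial_i^{s_i}f\in L_1,\qquad\|\partial_i^{s_i}f(\cdot+te_i)-\partial_i^{s_i}f\|_1\le L\omega_i(t)\quad\text{for }0<t\le1,\ i=1,\dots,d.
\end{equation}
We take $L$ large enough in terms of $d,r,\gamma$. Positive constants $c,C$ may change from line to line and may depend on $d,r,a,L,\gamma$. The sign $\asymp$ denotes equality up to such constants. Define $\rho_n\in(0,1]$ and $h^*_{ik}$ by
\[
n\rho_n^2\prod_{i=1}^d\varphi_i^{-1}(\rho_n)=1,\qquad h^*_{ik}=\varphi_i^{-1}(\rho_{2^k}).
\]
By \eqref{reg}, the ratios $\rho_{2n}/\rho_n$ and $h^*_{i,k+1}/h^*_{ik}$ lie in $[c,1-c]$.

An estimator is a sequence of measurable functions of the sample with values in $L_1$. Put $k(n)=\lfloor\log_2n\rfloor$ and $\bar R_k(f)=\max\{R_n(f):k(n)=k\}$. Let $\eps=(\eps_k)_{k\ge0}$ be a nonnegative sequence. We say that a class \emph{forces} $\eps$ if it carries a probability measure $\Pi$ such that, for every estimator,
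\[
\int R_n\,d\Pi\ge\eps_{k(n)}\ \text{ for all }n,\qquad\Pi\{f:R_n(f)\ge\eps_{k(n)}\text{ for all large }n\}=1.
\]
We call $\eps$ \emph{feasible} if \eqref{V} and \eqref{B} hold for some vectors $h_k\in(0,\infty)^d$. Let $\|\eps\|_*$ be the infimum of the numbers $M$ for which $\eps/M$ is feasible. Decreasing the terms of a sequence preserves feasibility.

Condition \eqref{B} makes sense for any countable family of pairs $(\eps_k,h_k)$. For every $\lambda>0$ it is preserved by the substitution
\begin{equation}\label{dil}
(\eps_k,h_k)\longmapsto\big(\min(\lambda^a,\lambda^r)\,\eps_k,\ \lambda h_k\big).
\end{equation}
For $\lambda\le1$ this holds term by term. For $\lambda>1$ it follows from \eqref{B} at $t/\lambda$ and from \eqref{reg}.

\begin{lemma}\label{feas}
a) If $\eps$ is feasible, then $\eps_k\le C2^{-ck}$, and $c\eps$ is feasible with all $h_{ik}$ in $\{1,1/2,1/4,\dots\}$.

\noindent b) $\|\sum_{m\ge0}\eps^{(m)}\|_*\le C\sup_m(m+1)^3\|\eps^{(m)}\|_*$.

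\noindent c) $\|(\eps_{k+u})_{k\ge0}\|_*\le2^{-cu}\|\eps\|_*$ for integers $u\ge0$.

\noindent d) The sequence $\eps^0_k=2^{-k(r+1)/(2r+2+d)}\ge2^{-k/2}$ has $\|\eps^0\|_*\le C$.

\noindent e) Let the pairs $(\alpha_\ell,\bar h_\ell)_{\ell\ge0}$ satisfy \eqref{B}, with $v(\bar h_\ell)=2^{-\ell}$. Then $\Psi_k=\inf_\ell(\alpha_\ell+2^{(\ell-k)/2})$ has $\|\Psi\|_*\le C$.
\end{lemma}

\begin{proof}
a) Let $h=\min_ih_{ik}$. If $h>1$, then \eqref{V} gives $\eps_k\le2^{-k/2}$. Otherwise \eqref{B} at $t=h$ gives $\eps_k\le h^a$, and with $2^k\eps_k^2h^d\le1$ this gives $\eps_k\le2^{-ka/(2a+d)}$. Now replace $h_{ik}$ by the largest power of two not exceeding $\min(1,h_{ik})$. This preserves \eqref{V}. The terms of \eqref{B} that had $h_{ik}\le1$ grow by a factor of at most $4^r$. The others now add up to at most $t^2\sum_k\eps_k^2\le C\omega_i(t)^2$.

b) We may assume that the supremum is finite, so that the sum $\eps$ is finite by a). For each $k$ there is $m$ with $\eps_k\le2(m+1)^2\eps_k^{(m)}$. Use the bandwidths of $\eps^{(m)}$ at this $k$, and add the inequalities \eqref{B} over $m$.

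c) Take $\lambda=2^{u/(2d)}$. The pairs $(\min(\lambda^a,2^{u/4})\eps_{k+u},\lambda h_{k+u})$ inherit \eqref{V} directly and \eqref{B} by \eqref{dil}.

d) Take $h_{ik}=2^{-k/(2r+2+d)}$. Then \eqref{V} holds, and the sum in \eqref{B} is at most $t^2\sum_kh_{ik}^2$.

e) As in a), $\alpha_\ell\le1$. Let $\ell(k)$ be the least $\ell$ with $\alpha_\ell^2\le2^{\ell-k}$, so that $\Psi_k^2\le4\cdot2^{\ell(k)-k}$. The indices with $\ell(k)=0$ are covered by d) and b). For the others take $h_k=\bar h_{\ell(k)-1}$, so that $2^k\Psi_k^2v(h_k)\le8$. If $\ell(k)=\ell\ge1$, then $2^{\ell-1-k}<\alpha_{\ell-1}^2$. The sum of $\Psi_k^2$ over these $k$ is therefore at most $16\alpha_{\ell-1}^2$, which gives \eqref{B} up to a constant.
\end{proof}

The lower bounds use the following form of the hypercube method, which has an exponentially small exceptional probability.

\begin{lemma}\label{test}
Let $g$ be a positive density, let $\psi_1,\dots,\psi_N$ have disjoint supports and $L_1$ norms $\Delta/N$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Let $f$ be a random density that always satisfies
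\[
\Big\|f-g-\sum_l\sigma_l\psi_l\Big\|_1\le\frac\Delta8,\qquad n\int\frac{(f-g)^2}{g}\le\frac N{16}.
\]
Then every estimator has $ER_n(f)\ge c\Delta$ and $P\{R_n(f)<\Delta/16\}\le2e^{-N/32}$.
\end{lemma}

\begin{proof}
Let $P$ be the joint law of $(\sigma,f)$ and a sample from $f$. Let $P_0$ be the joint law of $(\sigma,f)$ and an independent sample from $g$. For each $l$, at least one value of $\sigma_l$ makes the integral of $|\hat f_n-g-\sigma_l\psi_l|$ over the support of $\psi_l$ at least $\Delta/N$. By Hoeffding's inequality, under $P_0$ this happens for at least $N/4$ indices, except with probability $e^{-N/8}$. Hence the event $A=\{\|\hat f_n-f\|_1<\Delta/8\}$ has $P_0(A)\le e^{-N/8}$. The second moment of $dP/dP_0$ under $P_0$ is at most $(1+N/(16n))^n\le e^{N/16}$. The Cauchy--Schwarz inequality gives $P(A)\le e^{-N/32}$, and the first claim follows. So does the second, because $R_n(f)<\Delta/16$ implies $P(A\mid f)\ge1/2$.
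\end{proof}

\begin{theorem}\label{lower}
The class $\F$ forces $c\eps$ for every feasible sequence $\eps$.
\end{theorem}

\begin{proof}
By Lemma \ref{feas} we may assume that $\eps\ge c\eps^0$ and that all $h_{ik}$ lie in $\{1,1/2,\dots\}$. Enlarging a bandwidth preserves \eqref{B}. We double coordinates of $h_k$ for as long as they stay at most $1$ and \eqref{V} holds. After this,
\begin{equation}\label{tight}
c\le2^k\eps_k^2v(h_k)\le1.
\end{equation}

Take a nonzero $\psi_0\in C_c^\infty(0,1)$ with integral zero and put $\psi(x)=\prod_i\psi_0(x_i)$. For a dyadic rectangle $Q$, a subscript $Q$ denotes the transfer of a function from $[0,1]^d$ to $Q$ by the natural affine change of variables. Every derivative of $\psi_0$ is Lipschitz and has integral zero. Its transfers to dyadic intervals $J'\subset J$ therefore have inner product $O(|J'|^2/|J|)$. Schur's test with weights $|J|^{1/2}$, applied in one variable at a time, gives for each fixed multi-index $\nu$
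\begin{equation}\label{bessel}
\Big\|\sum_Qc_Q(\partial^\nu\psi)_Q\Big\|_2^2\le C\sum_Qc_Q^2|Q|,
\end{equation}
where $Q$ runs over all dyadic rectangles.

Let $u_k=\eps_k\sum_Q\sigma_{k,Q}\psi_Q$, where $Q$ runs over the cells of $[0,1]^d$ with sides $h_k$ and all signs are independent and uniform. Let $\Pi$ be the law of $f=f_0+\theta u$, where $f_0$ is the standard normal density, $u=\sum_ku_k$ and $\theta$ is a small constant. By Lemma \ref{feas} a), $\sum_k|u_k|\le C$. By \eqref{tight}, the $\eps_k$ that share a vector $h_k$ are comparable to distinct terms of a geometric sequence. So \eqref{bessel} gives, for $b\le r$ and any set $I$ of indices,
\[
\Big\|\partial_i^b\sum_{k\in I}u_k\Big\|_1^2\le\Big\|\partial_i^b\sum_{k\in I}u_k\Big\|_2^2\le C\sum_{k\in I}\eps_k^2h_{ik}^{-2b}.
\]
By \eqref{B} it follows that $\partial_i^{s_i}u\in L_1$ and
\[
\|\partial_i^{s_i}u(\cdot+te_i)-\partial_i^{s_i}u\|_1\le2\Big\|\partial_i^{s_i}\sum_{h_{ik}\le t}u_k\Big\|_1+t\Big\|\partial_i^{s_i+1}\sum_{h_{ik}>t}u_k\Big\|_1\le C\omega_i(t).
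\]
Thus $f\in\F$ for all choices of signs if $\theta$ is small.

Let $k=k(n)$ and condition on all $u_l$ with $l\ne k$. Then $g=f-\theta u_k$ is a fixed density, bounded below on $[0,1]^d$. With $N=1/v(h_k)$ we have $n\int(f-g)^2/g\le C\theta^22^k\eps_k^2\le N/16$ for small $\theta$. Lemma \ref{test} applies with $\Delta=\theta\eps_k\|\psi\|_1$. Since $N\ge c2^k(\eps^0_k)^2\ge cn^c$, the exceptional probabilities are summable over $n$. The Borel--Cantelli lemma completes the proof.
\end{proof}

The converse needs three lemmas. Let $\Omega$ be a finite union of unit lattice cubes. For $j\in\{0,1,\dots\}^d$, the \emph{grid} $j$ is the partition of $\Omega$ into dyadic cells with sides $2^{-j}=(2^{-j_1},\dots,2^{-j_d})$. Let $P_j$ be the orthogonal projection onto the functions that are, on each cell, polynomials of degree at most $r$ in each variable. These projections are uniformly bounded in $L_1(\Omega)$ and converge strongly to the identity as $\min_ij_i\to\infty$. For $j_i\ge1$ put $D_{i,j}=P_j-P_{j-e_i}$. For a fixed $p\in(0,1)$ put
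\[
\|g\|_{(p)}=|\Omega|^{1-1/p}\Big(\int_\Omega|g|^p\Big)^{1/p}\le\|g\|_1.
\]
The constants in the next two lemmas may depend on $p$, but not on $\Omega$. The first adapts the Calder\'on--Zygmund argument for square functions \citep{Stein1970} to cells of arbitrary shape.

\begin{lemma}\label{square}
Fix $i$, and let $j^1\le j^2\le\cdots$ coordinatewise, with $1\le j^1_i<j^2_i<\cdots$. If $f\in L_1$ satisfies \eqref{class}, then
\[
\sum_m4^{s_ij^m_i}\min(1,2^{j_i^m}t)^2\,\|D_{i,j^m}f\|_{(p)}^2\le C\omega_i(t)^2\quad\text{for }0<t\le1.
\]
In particular, $\|D_{i,j}f\|_{(p)}\le C2^{-aj_i}$.
\end{lemma}

\begin{proof}
The last claim is the case of one term and $t=2^{-j_i}$. The average $f_t=t^{-1}\int_0^tf(\cdot+ue_i)du$ satisfies $\|\partial_i^{s_i}(f-f_t)\|_1\le L\omega_i(t)$ and $t\|\partial_i^{s_i+1}f_t\|_1\le L\omega_i(t)$. It is therefore enough to prove, for finite sequences and integers $0\le b\le r$, that
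\begin{equation}\label{sq}
\sum_m4^{bj_i^m}\|D_{i,j^m}g\|_{(p)}^2\le C\|G\|_1^2,\qquad G=\partial_i^bg.
\end{equation}

Let $\mathcal G_m$ be the grid $j^m-e_i$. On $Q\in\mathcal G_m$ we have $D_{i,j^m}g=\sum_w|Q|^{-1}\langle g,w_Q\rangle w_Q$, where $w$ runs over a fixed finite set of products $\prod_lw_l(x_l)$ on $[0,1]^d$. For $l\ne i$, the factor $w_l$ is a polynomial of degree at most $r$. The factor $w_i$ is a polynomial on each half of $[0,1]$ and is orthogonal to all polynomials of degree at most $r$. Its $b$-fold primitive from $0$ thus vanishes outside $[0,1]$, has integral zero and is Lipschitz on each half. Let $W$ be $w$ with $w_i$ replaced by this primitive. Integration by parts gives $2^{b(j^m_i-1)}|\langle g,w_Q\rangle|=|\langle G,W_Q\rangle|$. Put
\[
SG=\Big(\sum_m\sum_{Q\in\mathcal G_m}|Q|^{-2}\langle G,W_Q\rangle^2\,1_Q\Big)^{1/2}.
\]
By Minkowski's inequality in $\ell_{2/p}$, the left side of \eqref{sq} is at most $C\max_w\|SG\|_{(p)}^2$. We will show that
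\begin{equation}\label{weak}
|\{SG>\lambda\}|\le C\|G\|_1/\lambda\quad\text{for all }\lambda>0.
\end{equation}
Integrating $p\lambda^{p-1}\min(|\Omega|,C\|G\|_1/\lambda)$ then gives $\|SG\|_{(p)}\le C\|G\|_1$, and \eqref{sq} follows.

For $Q\in\mathcal G_m$ and $Q'\in\mathcal G_{m'}$, integration in $x_i$ gives $|\langle W_Q,W_{Q'}\rangle|\le C2^{-|m-m'|}|Q\cap Q'|$. By Schur's test with weights $|Q|^{1/2}$, the map $S$ is bounded on $L_2$.

Include the $\mathcal G_m$ in a sequence of grids that starts with the unit cubes, halves one side at a time and has diameters tending to zero. Let $A$ run over the maximal cells of these grids on which the mean of $|G|$ exceeds $\lambda$. Their union has volume at most $\|G\|_1/\lambda$. Since $S$ acts separately on each unit cube, we may discard the unit cubes that occur among the $A$. On the remaining cells $A$ the mean of $|G|$ is at most $2\lambda$. Let $G_A$ be $G1_A$ minus its projection onto the polynomials on $A$ of degree at most $r$ in each variable. Then $G'=G-\sum_AG_A$ satisfies $|G'|\le C\lambda$ and $\|G'\|_1\le C\|G\|_1$. The $L_2$ bound gives $|\{SG'>\lambda/2\}|\le C\|G\|_1/\lambda$.

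Outside the union of the $A$, only cells $Q\supset A$ contribute to $SG_A$. Freezing $x_i$ in $W_Q$ yields a polynomial orthogonal to $G_A$. Hence $|\langle G_A,W_Q\rangle|$ is at most $C\|G_A\|_1$ times the ratio of the $i$th sides of $A$ and $Q$. These ratios are distinct powers of two and add up to at most $2$. The integral of $S(\sum_AG_A)$ outside the union is thus at most $C\sum_A\|G_A\|_1\le C\|G\|_1$. This proves \eqref{weak}.
\end{proof}

The next lemma is the central step. Its rounding part follows the approach of \citet{Birman1967} and \citet{BM2000} to the coding of smoothness classes; see \citet{Akakpo2012} for anisotropic piecewise polynomials.

\begin{lemma}\label{nets}
There are finite sets $\mathcal N_\ell\subset L_1(\Omega)$, $\ell\ge0$, that depend on the class only through $r,a,L$, satisfy $\log\#\mathcal N_\ell\le C|\Omega|2^\ell$, and have the following property. Let $f$ be any function with $\|f\|_1\le L$ that satisfies \eqref{class}, and let $\alpha_\ell$ be its $L_1(\Omega)$ distance from $\mathcal N_\ell$. Then there are vectors $\bar h_\ell$ with $v(\bar h_\ell)=2^{-\ell}$ such that the pairs $(c\alpha_\ell,\bar h_\ell)$ satisfy \eqref{B}.
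\end{lemma}

\begin{proof}
Put $\eta=a/(4d)$ and $\kappa=r+3$, and define $p$ by $\kappa(1-p)=\eta$. Then $\kappa p\ge2$ and $1/p-1\le\eta$. A function $F$ in the range of $P_j$, where $\sum_ij_i=m$, has $N_m=(r+1)^d|\Omega|2^m$ coefficients. Let $c_l$ be the coefficients of $|\Omega|F$ in the transferred monomial bases of the cells. Quasi-norms on a finite-dimensional space are equivalent, so
\begin{equation}\label{coef}
\|F\|_{L_1(\Omega)}\asymp N_m^{-1}\sum_l|c_l|,\qquad\|F\|_{(p)}^p\asymp N_m^{-1}\sum_l|c_l|^p.
\end{equation}
In particular, $\|F\|_{L_1(\Omega)}\le CN_m^{\eta}\|F\|_{(p)}$.

\emph{Step 1: pruning.} Start from $(J,\dots,J)$ and walk down to $0$. From $j$, move to $j-e_i$, where $i$ minimizes $\|D_{i,j}f\|_{(p)}$ among the coordinates with $j_i\ge1$. Read backwards, this is a path $0=j^0,j^1,\dots$ with $\sum_ij_i^m=m$. Put $F_0=P_0f$ and $\delta_0=1$. For $m\ge1$ put $F_m=P_{j^m}f-P_{j^{m-1}}f$ and $\delta_m=\|F_m\|_{(p)}$. By construction,
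\begin{equation}\label{bal}
\delta_m\le\|D_{i,j^m}f\|_{(p)}\quad\text{for every }i\text{ with }j^m_i\ge1.
\end{equation}
Some coordinate of $j^m$ is at least $m/d$, so Lemma \ref{square} gives $\delta_m\le C2^{-4\eta m}$. Hence $\|F_m\|_{L_1(\Omega)}\le C|\Omega|^\eta2^{-3\eta m}$, uniformly in $J$. Let $J\to\infty$ along a subsequence on which every initial segment of the path stabilizes. We obtain an infinite path that satisfies \eqref{bal}. By the uniform bound, $f=\sum_mF_m$ in $L_1(\Omega)$.

\emph{Step 2: rounding.} Fix $\ell$. Let $\bar\delta_m$ be the least power of two such that $\bar\delta_m\ge2^{-\kappa m}$ and the coefficients of $F_m$ satisfy $N_m^{-1}\sum_l|c_l|^p\le\bar\delta_m^p$. Then $\bar\delta_m\le C(\delta_m+2^{-\kappa m})$, and $\bar\delta_m$ has at most $C(m+1)$ possible values. With $\lambda=2^{\kappa(m-\ell)}$, round each $c_l$ toward zero to an integer multiple $z_l\lambda\bar\delta_m$. Let $\mathcal N_\ell$ consist of all sums over $m$ of the rounded functions that can arise in this way for the given $r,a,L$.

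We count these sums. The integers satisfy $\sum_l|z_l|^p\le N_m\lambda^{-p}$. For every $\tau>0$ the number of such vectors is at most
\[
\exp(\tau N_m\lambda^{-p})\Big(\sum_{z\in\mathbb Z}e^{-\tau|z|^p}\Big)^{N_m}.
\]
For $\lambda\le1$ take $\tau=\lambda^p$, so that the inner sum is at most $C/\lambda$. For $\lambda>1$ take $\tau=1+p\log\lambda$, so that it is at most $1+C\lambda^{-p}$. Since $\kappa p\ge2$, the logarithm of the count is at most
\[
CN_m\min(1,\lambda^{-p})(1+|\log\lambda|)\le C|\Omega|2^{\ell-|m-\ell|}(1+|m-\ell|),
\]
and these bounds add up to at most $C|\Omega|2^\ell$. For $m>m_0=2\ell+\log_2|\Omega|+C$ we have $N_m\lambda^{-p}<1$, so all $z_l$ vanish. The path and the numbers $\bar\delta_m$ up to $m_0$ can be chosen in at most $\exp(Cm_0\log m_0)$ ways. Thus $\log\#\mathcal N_\ell\le C|\Omega|2^\ell$.

The rounding error of $c_l$ is at most $\min(|c_l|,\lambda\bar\delta_m)$. By \eqref{coef}, that of $F_m$ is at most $C\bar\delta_m\min(\lambda,\lambda^{1-p})$ in $L_1(\Omega)$. Put $\chi(u)=\min(2^{(\kappa-1)u},2^{2\eta u})$. Then
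\[
\min(\lambda,\lambda^{1-p})\le2^{-\eta|m-\ell|}\chi(m-\ell),\qquad2^{-\kappa m}\chi(m-\ell)\le\delta_0\chi(-\ell).
\]
Summing over $m$, we obtain
\begin{equation}\label{alpha}
\alpha_\ell\le C\max_m\delta_m\chi(m-\ell).
\end{equation}

\emph{Step 3: bandwidths.} Let $m(\ell)$ attain the maximum in \eqref{alpha}, and let $\mathcal M$ be the set of all $m(\ell)$. Since $\chi(u+1)\ge2^{2\eta}\chi(u)$, every $m\in\mathcal M$ satisfies
\begin{equation}\label{rec}
\delta_{m'}\le2^{-2\eta(m'-m)}\delta_m\quad\text{for all }m'>m.
\end{equation}
Fix $i$ and group the elements of $\mathcal M$ by the value of $j^m_i$. By \eqref{rec}, the sum of $\delta_m^2$ over a group is at most $C$ times its first term. By \eqref{bal}, Lemma \ref{square} controls the first terms of the groups with $j_i^m\ge1$. The group with $j^m_i=0$ contributes at most $Ct^2\le C\omega_i(t)^2$ to the sum in \eqref{B}. This holds for each $i$, so the pairs $(c\delta_m,2^{-j^m})$, $m\in\mathcal M$, satisfy \eqref{B}.

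For $m=m(\ell)$ and $u=m-\ell$, put $\bar h_\ell=2^{u/d}\,2^{-j^m}$, so that $v(\bar h_\ell)=2^{-\ell}$. By \eqref{alpha} and \eqref{dil}, the pairs $(\alpha_\ell,\bar h_\ell)$ with a given value of $u$ contribute to the sum in \eqref{B} at most
\[
C\bigg(\frac{\chi(u)}{\min(2^{au/d},2^{ru/d})}\bigg)^2\omega_i(t)^2\le C2^{-4\eta|u|}\omega_i(t)^2.
\]
Summation over $u\in\mathbb Z$ completes the proof.
\end{proof}

To choose among the elements of the nets we use a penalized version of the minimum distance estimator of \citet{Yatracos1985}; see also \citet{DL2001}.

\begin{lemma}\label{select}
Let $A\subset\R^d$ be a Borel set, let $\mu>0$ and let $g_1,g_2,\ldots\in L_1(A)$. Write $\|\cdot\|$ for the norm of $L_1(A)$. There is an estimator $\hat g$ with $\|\hat g\|\le2\mu$ such that, whenever $\int_Af\le\mu$,
\[
E\|\hat g-f\|\le\inf_j\Big(3\|g_j-f\|+C\sqrt{\mu\log(j+1)/n}\Big).
\]
\end{lemma}

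\begin{proof}
Let $\xi_{jl}=1_A\operatorname{sign}(g_j-g_l)$ and let $\bar\xi_{jl}$ be its sample mean. Put $\tau(x)=2\sqrt{\mu x/n}+2x/n$ and $\tau_j=\tau(2\log(j+1))$. Define
\[
Z=\sup_{j,l}\Big(\Big|\bar\xi_{jl}-\int f\xi_{jl}\Big|-\tau_j-\tau_l\Big)_+,\qquad T_j=\sup_l\Big(\Big|\bar\xi_{jl}-\int g_j\xi_{jl}\Big|-\tau_l\Big)_+.
\]
Bernstein's inequality, the subadditivity of $\tau$ and a union bound give $P\{Z>\tau(x)\}\le2e^{-x}$. Hence $EZ\le C\tau_1$. Let $l$ minimize $T_l+\tau_l$. For every $j$,
\[
\|g_l-g_j\|\le T_l+\tau_j+T_j+\tau_l\le2(T_j+\tau_j)\le2\|g_j-f\|+4\tau_j+2Z.
\]
Put $\hat g=g_l$ if $\|g_l\|\le2\mu$ and $\hat g=0$ otherwise. This does not increase the error, and makes it at most $3\mu$. So $E\|\hat g-f\|\le3\|g_j-f\|+C\min(\mu,\tau_j)$, which implies the claim.
\end{proof}

\begin{theorem}\label{upper}
There is an estimator, depending only on $d$, such that for every class $\F$ as above
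\[
\sup_{f\in\F}\big\|(\bar R_k(f))_{k\ge0}\big\|_*<\infty.
\]
\end{theorem}

\begin{proof}
Suppose first that $r,a,L,\gamma$ are known. Let $\Omega_0=[-1,1)^d$ and $\Omega_m=[-2^m,2^m)^d\setminus[-2^{m-1},2^{m-1})^d$ for $m\ge1$. By Markov's inequality, the mass of $\Omega_m$ is at most $\mu_m=C2^{-m\gamma}$. Thus $\mu_m|\Omega_m|\le C2^{-u_m}$, where $u_m=\lfloor m(\gamma-d)\rfloor$.

On each $\Omega_m$, list the elements of $\mathcal N_0,\mathcal N_1,\dots$ in this order and apply Lemma \ref{select}. Let $\alpha^{(m)}_\ell$ be the distances from Lemma \ref{nets}, and put $\Psi_k^{(m)}=\inf_\ell(\alpha_\ell^{(m)}+2^{(\ell-k)/2})$. The sum of these estimators satisfies
\[
\bar R_k(f)\le C\sum_m\inf_\ell\Big(\alpha_\ell^{(m)}+\sqrt{\mu_m|\Omega_m|2^{\ell-k}}\Big)\le C\sum_m\Psi^{(m)}_{k+u_m}.
\]
By Lemma \ref{nets} and Lemma \ref{feas} e), $\|\Psi^{(m)}\|_*\le C$ for all $m$. Parts c) and b) of Lemma \ref{feas} then give $\|\bar R(f)\|_*\le C$.

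Every class is served by some rational values of $a,L,\gamma$. So a countable list of estimators contains a suitable one for each class. Compute all of them from the first $\lfloor n/2\rfloor$ observations. Choose among them by Lemma \ref{select}, with $A=\R^d$ and $\mu=1$, using the remaining observations. For $n=1$ take $\hat f_1=0$. If the $j$th estimator is suitable for $\F$ and has risks $\bar R^{(j)}_k$, then
\[
\bar R_k(f)\le3\bar R^{(j)}_{k-1}(f)+C\sqrt{\log(j+1)}\,2^{-k/2}\quad\text{for }k\ge1.
\]
Delaying a sequence by one index multiplies $\|\cdot\|_*$ by at most $\sqrt2$. Parts b) and d) of Lemma \ref{feas} complete the proof.
\end{proof}

\noindent\textbf{Remark 1.} If $\eps$ is feasible with bandwidths at most $1$, then $\eps_k\le\varphi_i(h_{ik})$ for all $i$, and \eqref{V} gives $\eps_k\le\rho_{2^k}$. The sequence whose only nonzero term is $\eps_k=\rho_{2^k}$ is feasible. Hence the minimax risk over $\F$ has order $\rho_n$, and the estimator of Theorem \ref{upper} attains this order in every class.

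Call an infinite set $I$ of nonnegative integers \emph{hard} if for every estimator there is $f\in\F$ with $\liminf_{k(n)\in I}R_n(f)/\rho_n>0$. We can now identify these sets.

\begin{corollary}\label{tri}
a) The set $I$ is hard if and only if
\begin{equation}\label{hard}
\sup_{0<t\le1}\ \omega_i(t)^{-2}\sum_{k\in I}\omega_i(h^*_{ik})^2\min(1,t/h^*_{ik})^2<\infty\quad\text{for all }i.
\end{equation}
b) Some estimator has $R_n(f)=o(\rho_n)$ for every $f\in\F$ if and only if, for at least one $i$, either $\omega_i(0+)>0$ or $\omega_i(t)=O(t)$.

\noindent c) The set of all nonnegative integers is hard if and only if $\sum_{j\ge0}\omega_i(2^{-j})^2\min(1,2^jt)^2=O(\omega_i(t)^2)$ on $(0,1]$ for every $i$.
\end{corollary}

\begin{proof}
a) Let $\rho^I_k=\rho_{2^k}1_I(k)$. By Theorems \ref{lower} and \ref{upper}, $I$ is hard if and only if $\|\rho^I\|_*<\infty$. Condition \eqref{hard} implies this, with $h_{ik}=h^*_{ik}$. Conversely, let $\delta\rho^I$ be feasible, for some $0<\delta\le1$, with bandwidths at most $1$. For $k\in I$ we have $h_{ik}\ge\varphi_i^{-1}(\delta\rho_{2^k})\ge\delta^{1/a}h^*_{ik}$ for all $i$. By \eqref{V}, the ratios $h_{ik}/h^*_{ik}$ are then also bounded above. So \eqref{B} gives \eqref{hard}.

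b) If the estimator of Theorem \ref{upper} fails to have $R_n(f)=o(\rho_n)$ at some $f$, then $\|\rho^I\|_*<\infty$ for some infinite $I$, and \eqref{hard} holds. This is impossible if $\omega_i(0+)>0$, as $t=1$ shows. It is also impossible if $\omega_i(t)=O(t)$, as $t\to0$ shows. In the remaining case, $\omega_i(t)\to0$ and $\omega_i(t)/t\to\infty$ for all $i$. Choose $I$ so sparse that from each element to the next, every $\omega_i(h^*_{ik})$ at least halves and every $\omega_i(h^*_{ik})/h^*_{ik}$ at least doubles. The terms of \eqref{hard} with $h^*_{ik}\le t$ and those with $h^*_{ik}>t$ are then dominated by two geometric series. So $I$ is hard.

c) This follows from a), because $h^*_{i0}=1$ and $h^*_{i,k+1}/h^*_{ik}\in[c,1-c]$.
\end{proof}

\noindent\textbf{Remark 2.} The condition in c) is of the type introduced by \citet{Bari1956}. Many moduli satisfy neither it nor the condition in b). For example, let $d=1$ and let $\omega(t)$ have the order of $t\log(e/t)$ or of $1/\log(e/t)$. Then \eqref{hard} says that the number of points of $I$ in $[K,2K]$ is bounded in $K$. A single density can force the minimax rate at the sample sizes $2^{2^j}$, but on no essentially denser set.

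For power moduli, that is, for anisotropic Nikolskii classes, the feasible set is explicit.

\begin{corollary}\label{power}
Let $\varphi_i(t)=t^{\beta_i}$ with $\beta_i>0$, and put
\[
H=\sum_{i=1}^d\frac1{\beta_i},\qquad H_0=\sum_{i:\ \beta_i\text{ an integer}}\frac1{\beta_i},\qquad q=\frac{2(2+H)}{H_0}\in(2,\infty].
\]
Then $\rho_n=n^{-1/(2+H)}$ and $\|\eps\|_*\asymp\|(\eps_k/\rho_{2^k})_k\|_{\ell_q}$, with constants that depend on the $\beta_i$.
\end{corollary}

\begin{proof}
Put $x_k=\eps_k/\rho_{2^k}$ and $b_{ik}=\eps_kh_{ik}^{-\beta_i}$. Condition \eqref{V} reads $x_k^{2+H}\le\prod_ib_{ik}^{1/\beta_i}$. Let $\eps$ be feasible with bandwidths at most $1$. Then all $b_{ik}\le1$, so $x_k\le1$. For integer $\beta_i$, condition \eqref{B} at $t=1$ or as $t\to0$ gives $\sum_kb_{ik}^2\le1$. If $H_0>0$, then $x_k^q$ is at most a weighted geometric mean of the $b_{ik}^2$ over these $i$. Hence $\sum_kx_k^q\le1$.

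Conversely, let $0<\|x\|_{\ell_q}\le1$. Replace $x_k$ by $\sup_l2^{-|k-l|/(4+2H)}x_l$. This keeps $x_k\le1$ and $\|x\|_{\ell_q}\le C$, and makes $\eps_k$ decrease at least geometrically. Choose the bandwidths so that $b_{ik}=x_k^{q/2}$ for integer $\beta_i$ and $b_{ik}=1$ otherwise. Then \eqref{V} holds, and \eqref{B} holds up to a constant in the integer coordinates. In the others, $h_{ik}=\eps_k^{1/\beta_i}$ decreases at least geometrically and $0<\beta_i-s_i<1$. The sum in \eqref{B} is therefore
\[
\sum_kh_{ik}^{2(\beta_i-s_i)}\min(1,t/h_{ik})^2\le Ct^{2(\beta_i-s_i)}.\qedhere
\]
\end{proof}

\noindent\textbf{Remark 3.} Let $q<\infty$. If $\sum_kx_k^q<\infty$, then $kx_k^q\to0$ outside a set of indices of density zero, by Kronecker's lemma. So at each $f\in\F$ the estimator of Theorem \ref{upper} has
\[
R_n(f)=o\big(\rho_n(\log n)^{-1/q}\big)
\]
outside a set of $n$ of logarithmic density zero. The exponent is exact. For every estimator and every $\delta>0$, Theorem \ref{lower} gives $f\in\F$ with $R_n(f)\ge\rho_n(\log n)^{-1/q-\delta}$ for all large $n$. In the plane, the indices $(2,2)$, $(3,3/2)$ and $(5/2,5/3)$ all have minimax rate $n^{-1/3}$. The gain is $(\log n)^{1/6}$ for the first and $(\log n)^{1/18}$ for the second, and there is none for the third.

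We now return to kernels on the line. The next theorem shows that the rate given by the bias bound $O(h^s\omega(h))$ of \citet{MM2016} cannot be improved by any kernel, even one chosen with knowledge of $f$ and $n$. The use of the characteristic function for such bounds is due to \citet{Devroye1988}.

\begin{theorem}\label{kernels}
Let $d=1$, $s\ge1$ and $\omega(0+)=0$. There is $f\in\F$ such that, for all large $n$,
\[
\inf_{K\in L_1}E\int\Big|\frac1n\sum_{j=1}^nK(x-X_j)-f(x)\Big|dx\ge c\rho_n.
\]
\end{theorem}

\begin{proof}
By concavity, $\omega(t)=E\min(1,t/U)$ for some random variable $U$ with values in $(0,1]$. Let $f$ be the density of $Z_1+\dots+Z_s+UZ_0$, where the $Z_j$ are standard exponential and all variables are independent. Then $f\le1$, and $f^{(s)}$ is the convolution of the density of $UZ_0$ with a signed measure of total variation at most $2^s$. Its modulus is therefore at most $2^{s+1}\omega(t)$, and $f\in\F$.

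Let $t=\varphi^{-1}(\rho_n)$, so that $nt=\rho_n^{-2}$. The characteristic function of $f$ is $(1-\mathrm i\xi)^{-s}E(1-\mathrm iU\xi)^{-1}$. For fixed $\xi$ the values $(1-\mathrm iU\xi)^{-1}$ lie in one quadrant. So for $|\xi|\le1/t$ the characteristic function has modulus at least $c_1t^sE\min(1,t/U)=c_1\rho_n$, with $c_1>0$.

Suppose that $K$ has risk $R<c_1\rho_n/2$. By Jensen's inequality $\|K*f-f\|_1\le R$. Hence the Fourier transform of $K$ has real part at least $1/2$ on $[-1/t,1/t]$. The function $w(x)=t\int(1-t|\xi|)_+e^{\mathrm ix\xi}d\xi$ satisfies $0\le w\le1$, $\int w=2\pi t$ and $\int Kw\ge1/2$. Fix $x$ and put $Y_j=K(x-X_j)-K*f(x)$ and $w_j=w(x-X_j)$. The Marcinkiewicz--Zygmund, Cauchy--Schwarz and Jensen inequalities give, in turn,
\[
E\Big|\sum_jY_j\Big|\ge cE\Big(\sum_jY_j^2\Big)^{1/2}\ge c\sum_jE\frac{|Y_j|w_j}{(1+\sum_{l\ne j}w_l^2)^{1/2}}\ge\frac{cn\,E(|Y_1|w_1)}{(1+2\pi nt)^{1/2}}.
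\]
For large $n$ we have $\int E(|Y_1|w_1)dx\ge\int|K|w-2\pi t\|K*f\|_1\ge1/4$. The variation $\int E|n^{-1}\sum_jY_j|dx$ is thus at least $c\rho_n$. It is also at most $2R$.
\end{proof}

\noindent\textbf{Remark 4.} The density in Theorem \ref{kernels} also belongs to the class with modulus $1$, whose only smoothness requirement is an $L_1$ bound on $f^{(s)}$. Since $\omega$ is arbitrary, the gain of kernels over $n^{-s/(2s+1)}$ in that class can grow arbitrarily slowly. By Remark 3, the estimator of Theorem \ref{upper} gains $(\log n)^{1/(4s+2)}$ at most sample sizes, at every density of the class.

Log-concave densities need not satisfy \eqref{class} with $\beta_i=2$, since they may jump across the boundary of their support. Their risk curves are nevertheless those of that class.

\begin{theorem}\label{logc}
Let $\mathcal C$ be the class of all log-concave densities on $\R^d$, and put $\rho_n=n^{-2/(d+4)}$ and $q=2(d+4)/d$. The following hold with constants that depend only on $d$.

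\noindent a) There is an estimator with $\sum_k(\bar R_k(f)/\rho_{2^k})^q\le C$ for all $f\in\mathcal C$.

\noindent b) If $x_k\ge0$ and $\sum_kx_k^q\le1$, then $\mathcal C$ forces $(cx_k\rho_{2^k})_k$.
\end{theorem}

\begin{proof}
a) Let $f\in\mathcal C$ be upper semicontinuous and isotropic, that is, with mean zero and identity covariance. There is $b\ge1$, depending only on $d$, such that
\[
e^{-b}1_{\{|x|\le1/b\}}\le f(x)\le e^{b-|x|/b}
\]
\citep[Section 3]{Kim2016}. The convex set $A=\{(x,y):e^{-y}\le f(x)\}$ therefore contains the ball of radius $1/b$ about $o=(0,b+1)$ and lies in $\Gamma=\{y\ge|x|/b-b\}$. Its gauge $G_f(z)=\inf\{u>0:o+z/u\in A\}$ is convex and $b$-Lipschitz on $\R^{d+1}$. Let $\Sigma$ be the boundary of $[-1,1]^{d+1}$. For $G\in L_1(\Sigma)$ define
\[
A_G=\Gamma\cap\{o+z/u:z\in\Sigma,\ u>0,\ u\ge G(z)\},\qquad\Phi G(x)=\int1_{A_G}(x,y)e^{-y}dy.
\]
Then $\Phi G_f=f$. In the coordinates $(z,u)$ the volume element is $u^{-d-2}du\,dz$, and $e^{-y}\le Ce^{-c/u}$ on $\Gamma$. Hence $\|\Phi G-\Phi G'\|_1\le C\|G-G'\|_{L_1(\Sigma)}$.

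On the hyperplane of each face of $\Sigma$, the derivative $\partial_iG_f$ is bounded and monotone in the $i$th variable. After multiplication by a smooth cutoff equal to $1$ on the face, $G_f$ thus satisfies \eqref{class} with $s_i=1$ and $\omega_i(t)=t$. In this case, \eqref{B} for the pairs in Lemma \ref{nets} says that $\sum_\ell\alpha_\ell^2\bar h_{i\ell}^{-4}\le C$ for all $i$. Since $\min_i\bar h_{i\ell}\le2^{-\ell/d}$, it implies
\begin{equation}\label{lc}
\sum_\ell2^{4\ell/d}\alpha_\ell^2\le C.
\end{equation}
Combine the nets of the $2d+2$ faces and apply $\Phi$. We obtain sets of cardinality at most $\exp(C2^\ell)$ whose distances $\alpha_\ell$ from any isotropic $f\in\mathcal C$ satisfy \eqref{lc}.

Let $\mathcal T$ be the set of maps $Tx=Mx+z$ with $\|M\|,\|M^{-1}\|,|z|\le2$, and write $g^T=|\det M|\,g\circ T$. For isotropic $f\in\mathcal C$, the set $\{f\ge e^{-y}\}$ is convex and lies in the ball $|x|\le b(y+b)$. Its preimages under $T,T'\in\mathcal T$ are within Hausdorff distance $C(1+|y|)\|T-T'\|$. By Steiner's formula, their symmetric difference has volume at most $C(1+|y|)^d\|T-T'\|$. Integration against $e^{-y}dy$ over $y\ge-b$ gives $\|f^T-f^{T'}\|_1\le C\|T-T'\|$. Replace the $\ell$th set by its images under a $2^{-3\ell}$-net of $\mathcal T$. Its cardinality remains at most $\exp(C2^\ell)$. Its distance from $f^T$ is at most $\alpha'_\ell=\alpha_\ell+C2^{-3\ell}$ for all $T\in\mathcal T$, and $\alpha'$ also satisfies \eqref{lc}.

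Now let $f\in\mathcal C$ be arbitrary and fix an isotropic affine image $f_*$ of it. Standardize the second half of the sample by the mean and covariance of the first half, and return $0$ if that covariance is singular. The fourth moments of $f_*$ are bounded. By Chebyshev's inequality, outside an event of probability $C/n$, the standardized observations have conditional density $f_*^T$ for some $T\in\mathcal T$. Apply Lemma \ref{select} to them, on $\R^d$ and with $\mu=1$, and transform back. The loss never exceeds $3$, so
\[
\bar R_k(f)\le C\inf_\ell(\alpha'_\ell+2^{(\ell-k)/2}),
\]
where $\alpha'$ belongs to $f_*$ and does not depend on $k$. By \eqref{lc}, the pairs $(c\alpha'_\ell,2^{-\ell/d}(1,\dots,1))$ satisfy \eqref{B} with $s_i=1$ and $\omega_i(t)=t$. Lemma \ref{feas} e) and Corollary \ref{power} give the claim.

b) Let $B$ be a large integer and $n_j=2^{Bj}$, $j\ge1$. Let $\bar x_j$ be the largest $x_k$ with $B(j-1)\le k<Bj$. Put
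\[
y_j=\max\Big(2^{-j},\sup_l2^{-|j-l|}\bar x_l\Big),\qquad\delta_j=y_j\rho_{n_j},
\]
and let $h_j$ be the largest power of two not exceeding $(n_j\delta_j^2)^{-1/d}$. We have $\sum_jy_j^q\le C$ and $1/2\le y_{j+1}/y_j\le2$. For large $B$ it follows that $\delta_{j+1}\le\delta_j/17$, $h_{j+1}\le h_j/2$ and $h_1\le1$. The numbers $b_j=\delta_jh_j^{-2}\asymp y_j^{q/2}$ satisfy $\sum_jb_j^2\le C$.

We modify the construction in Theorem \ref{lower} by a stopping rule. Put $U_0=0$. Call a dyadic cube $Q\subset[0,1]^d$ of side $h_j$ \emph{active} if the Hessian satisfies $|\nabla^2U_{j-1}|\le\Lambda$ on $Q$, and put
\[
U_j=U_{j-1}+\delta_j\sum_{Q\text{ active}}\sigma_Q\psi_Q.
\]
By induction, $|\nabla^2U_j|\le\Lambda+C$ everywhere. By \eqref{bessel}, $\|\nabla^2U_j\|_2^2\le C\sum_lb_l^2\le C$. The oscillation of $\nabla^2U_{j-1}$ on a cube of side $h_j$ is at most $C\sum_{l<j}b_lh_j/h_l\le C$. These constants do not depend on $\Lambda$. By Chebyshev's inequality, for a large constant $\Lambda$ at least half of the cubes are active at every level, whatever the signs.

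The $U_j$ are supported in $[0,1]^d$ and bounded in $C^2$. So for a small constant $\theta$ all $f_0+\theta U_j$ are log-concave densities, and so is their uniform limit $f$. Let $\Pi$ be the law of $f$.

Let $B(j-1)\le k(n)<Bj$ and condition on $U_{j-1}$. We apply Lemma \ref{test} to $g=f_0+\theta U_{j-1}$ and the $N\ge h_j^{-d}/2$ active cubes of side $h_j$, for which $\Delta\ge\theta\delta_j\|\psi\|_1/2$. The later levels have total $L_1$ norm at most $\theta\|\psi\|_1\delta_j/16\le\Delta/8$. Also $n\int(f-g)^2/g\le C\theta^2n_j\delta_j^2\le N/16$ for small $\theta$. So the hypotheses of the lemma hold, and $\Delta\ge cx_{k(n)}\rho_n$. Since $N\ge2^{j-2}$ and $n<2^{Bj}$, the exceptional probabilities are summable over $n$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\noindent\textbf{Remark 5.} Every log-concave density can therefore be estimated with risk $o(n^{-2/(d+4)})$. In the sense of Remark 3, the exact gain is $(\log n)^{d/(2d+8)}$. The estimator of Theorem \ref{logc} can be added to the list in the proof of Theorem \ref{upper}, so that one estimator serves all classes in this paper. It searches over exponentially large sets, and we make no claim about its computational cost or about the sharpness of the constants.

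\end{document}
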